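\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\df}{\operatorname{def}}

\title{Locally Repairable Codes with Near-Optimal Repair Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of repairing a storage node is measured by its locality, its bandwidth, and its disk-I/O. Consider long codes of fixed relative distance $\delta$, under exact repair of a single node. Optimal codes of locality $r$ come within $(1-\delta)/(r+1)$ of the Singleton rate $1-\delta$, by downloading $r$ entire nodes. The best MDS codes download only $1/\delta$ nodes' worth of data, but contact linearly many nodes.

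In this paper, we determine the trade-off between these extremes, up to factors that depend only on $\delta$. Let the download be at most $(1+\eta)/\delta$ nodes' worth, where $0<\eta\le1$, and let $r\ge(2/\eta)^{C(\delta)}$. We show that the smallest possible gap to the Singleton rate is $\Theta_\delta(1/(\eta r))$. The converse is information theoretic and covers nonlinear and vector codes. The achievability proof places random parity checks on a Ramanujan cubical complex. The resulting codes read only the bits that they transmit, repair by XORs, and have node size independent of the length. Finally, when the download is at least an explicit constant $B_0(\delta)$ and is $o(r)$, we find the exact asymptotics of the gap as $r\to\infty$: it is $(1+o(1))\ln(1/\delta)/r$.
\end{abstract}

\section{Introduction}

An erasure coded storage system must tolerate many failures with little redundancy, and it must rebuild a single lost node cheaply. Three measures of repair cost are in use: {\it i)} the amount of data downloaded, or {\it repair bandwidth}, {\it ii)} the amount of data read, or {\it disk-I/O}, and {\it iii)} the number of nodes contacted, or {\it locality}.

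The first two are the subject of regenerating codes \cite{DGWWR}. Consider an MDS code with $n$ nodes of size $\alpha$ that tolerates $\delta n$ erasures. By the cut-set bound, a repair downloads at least $(1-o(1))\alpha/\delta$. This can be achieved with equal disk-I/O \cite{YB}, and approached with small node size \cite{RTGE}. However, a repair in any MDS code contacts at least $(1-\delta)n$ nodes.

The third is the subject of locally repairable codes (LRCs). Gopalan {\it et al.}\ \cite{GHSY} bounded the distance of scalar linear codes of locality $r$. Papailiopoulos and Dimakis \cite{PD} proved that every code of locality $r$, linear or not, that stores a file of size $M$ has distance
\begin{equation}\label{eq:PD}
d\le n-\left\lceil\frac{M}{\alpha}\right\rceil-\left\lceil\frac{M}{r\alpha}\right\rceil+2 ,
\end{equation}
and that this is tight when $(r+1)\mid n$; see also \cite{TB}. Their optimal codes download $r\alpha$ per repair, so the bandwidth grows without bound as the rate approaches that of an MDS code. They point out that small locality comes at a cost in the other two metrics, and that the fundamental limits of the three metrics are not fully understood. We ask how large this cost must be.

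The closest earlier works are those of Kamath {\it et al.}\ \cite{KPLK} and Rawat {\it et al.}\ \cite{RKSV}, who place a regenerating code on each local group and obtain codes that are optimal among codes with that structure. With disjoint local groups and bounded bandwidth, the rate stays a constant below the Singleton bound, however large the locality (Remark~\ref{rem:groups}). Fractional repetition codes \cite{ER} allow overlapping helper sets, but have rate at most $1/2$. Hollmann \cite{Hol} bounds the rate in terms of locality and bandwidth without a distance requirement. Ahmad and Wang \cite{AW} determine when choosing the helpers improves on the cut-set trade-off. Recent exact-repair converses, such as \cite{Tian}, concern helper sets that are large enough to recover the whole file. Expander concatenation \cite{AEL} with inner regenerating codes is a natural way to approach the Singleton rate. Its locality, however, is the product of the expander degree and the inner length, and both have to grow. To our knowledge, the optimal trade-off near the cut-set bandwidth was not known, even in order of magnitude.

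{\bf Our Contributions:} We determine this order for long codes of fixed relative distance and large enough locality, with no structural assumption on the code. We first add a bandwidth parameter to the definition of \cite{PD}.

\begin{defin}\label{def:lrc}
An $(n,r,d,M,\alpha,B)$-LRC encodes a file of size $M$ into $n$ nodes of size $\alpha$, so that any $n-d+1$ nodes determine the file. Each node can be rebuilt exactly from messages of total size at most $B\alpha$, sent by a fixed set of at most $r$ other nodes, its helpers. Each message is a function of the contents of its sender, and the messages may have different sizes. The code is help-by-transfer if every message is a set of stored bits, in which case the disk-I/O is also at most $B\alpha$.
\end{defin}

For $0<\delta<1$, define the {\it rate gap}
\[
G(r,B,\delta)=1-\delta-\limsup_{n\to\infty}\ \sup\frac{M}{n\alpha},
\]
where the supremum is over all $(n,r,d,M,\alpha,B)$-LRCs with $d-1\ge\delta n$. In this notation, the results of \cite{PD} give
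\begin{equation}\label{eq:PDgap}
G(r,B,\delta)\ge\frac{1-\delta}{r+1},\qquad\text{with equality for }B=r .
\end{equation}
We have three results.

\medskip\noindent{\it 1) An information theoretic bound on the rate gap:}
\begin{theo}\label{th:converse}
For every $0<\delta<1$ there is $c=c(\delta)>0$ such that the following hold for all $r\ge1$.
\begin{enumerate}
\item[(a)] If $0\le\eta\le1$, then $\displaystyle G\Bigl(r,\frac{1+\eta}{\delta},\delta\Bigr)\ge\frac{c}{r\max\{\eta,r^{-1/3}\}}$.
\item[(b)] For every $B>0$, we have $G(r,B,\delta)\ge a(1-aB)$, where $a=1-\delta^{1/(r+1)}$.
\item[(c)] If $B<1/\delta$, then $G(r,B,\delta)$ is at least a positive constant that depends only on $B$ and $\delta$.
\end{enumerate}
\end{theo}

\noindent{\it 2) Achievability of the bound above the cut-set bandwidth:}
\begin{theo}\label{th:achieve}
For every $0<\delta<1$ there is $C=C(\delta)\ge3$ such that, for all $0<\eta\le1$ and $r\ge(2/\eta)^C$,
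\[
G\Bigl(r,\frac{1+\eta}{\delta},\delta\Bigr)\le\frac{C}{\eta r}.
\]
For all large $n$, the rate $1-\delta-C/(\eta r)$ is achieved by binary linear help-by-transfer codes whose node size does not depend on $n$.
\end{theo}

In the range of Theorem~\ref{th:achieve} we have $\eta\ge r^{-1/3}$, so the two theorems match:
\[
(\text{locality})\times(\text{rate gap})\times(\text{relative excess bandwidth})=\Theta_\delta(1).
\]
The same law holds for disk-I/O, since the converse counts only transmitted data and the codes read nothing else. In particular, the cut-set value $1/\delta$ is a sharp threshold.

\begin{cor}\label{cor:threshold}
Fix $0<\delta<1$ and $B>0$, and let $r\to\infty$. If $B>1/\delta$, then $G(r,B,\delta)=\Theta(1/r)$, as with unlimited bandwidth. If $B=1/\delta$, the gap tends to zero but is $\Omega(r^{-2/3})$. If $B<1/\delta$, the gap is bounded away from zero.
\end{cor}

\noindent{\it 3) The exact constant for larger bandwidth:}
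\begin{theo}\label{th:constant}
Fix $0<\delta<1$ and let $B_0(\delta)=2\lceil(4+2\ln(1/\delta))/\delta\rceil$. If $B=B(r)$ satisfies $B\ge B_0(\delta)$ and $B=o(r)$, then
\[
G(r,B,\delta)=(1+o(1))\,\frac{\ln(1/\delta)}{r}\qquad\text{as }r\to\infty .
\]
\end{theo}

Thus, reducing the download from $r$ nodes' worth to $B_0(\delta)$ nodes' worth changes only the leading constant of the gap, from $1-\delta$ to $\ln(1/\delta)$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:bound} proves Theorem~\ref{th:converse}, Section~\ref{sec:achieve} proves Theorem~\ref{th:achieve} and Corollary~\ref{cor:threshold}, and Section~\ref{sec:constant} proves Theorem~\ref{th:constant}.

\section{Preliminaries}\label{sec:prelim}

For the converse we measure sizes by entropy, as in \cite{PD}. The file is uniform with entropy $M$, and every node has entropy at most $\alpha$. Let $\beta_{uv}\alpha$ be the entropy of the message that $u$ sends to repair $v$, with $\beta_{uv}=0$ if $u$ is not a helper of $v$. Then $\sum_u\beta_{uv}\le B$. For sets of nodes $F$ and $A$, write
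\[
\beta(F,A)=\sum_{u\in F}\sum_{v\in A}\beta_{uv}.
\]

For achievability we first design the support of a parity-check matrix.

\begin{defin}[Repair pattern]
A repair pattern consists of $n$ nodes with $\alpha$ symbols each, a set of checks, and a bipartite graph that attaches checks to symbols. Each node owns $\alpha$ checks, which can be perfectly matched in this graph to its own symbols. A check may have several owners. A node reads all symbols of other nodes that are attached to the checks it owns. The pattern has locality $r$ and bandwidth $B$ if every node reads at most $B\alpha$ symbols, from at most $r$ nodes.
\end{defin}

\begin{defin}[Deficiency]
For a set $E$ of nodes, $\df(E)$ is the number of checks left unmatched by a maximum matching between all the checks and the symbols stored in $E$.
\end{defin}

The deficiency counts the checks that are wasted when $E$ is erased. Since the bipartite matching polytope is integral, fractional matchings suffice in both definitions.

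We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$, and $\|f\|=(\E f^2)^{1/2}$. We use McDiarmid's inequality: if changing one of $j$ independent variables changes $f$ by at most $b$, then $\Pr(|f-\E f|\ge t)\le2\exp(-2t^2/(jb^2))$.

\section{A Universal Bound between Rate, Locality, and Bandwidth}\label{sec:bound}

We look for a set $A$ of nodes that receive little of their repair data from some $\delta n$ other nodes. When those nodes are erased, much of what $A$ stores is redundant. Throughout this section, the code satisfies $d-1\ge\delta n$.

\begin{lem}\label{lem:cut}
If $|F\setminus A|\ge\delta n$, then $(1-\delta)n-M/\alpha\ge|A|-\beta(A,A)-\beta(F,A)$.
\end{lem}
\begin{proof}
Take $E\subseteq F\setminus A$ of size $\lceil\delta n\rceil\le d-1$. The nodes outside $E\cup A$, together with the messages from $E\cup A$ to $A$, determine the nodes of $A$. They therefore determine all nodes outside $E$, and hence the file. By subadditivity of entropy, $M/\alpha\le n-|E|-|A|+\beta(E\cup A,A)$.
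\end{proof}

Fix $0<a<1$, and put each node in $A$ independently with probability $a$. We will choose $F$ so that the event $u\in F$ depends only on a private coin, and on which nodes lie in $A$ among $u$ and the nodes that $u$ helps. Changing one coin, or the membership of one node in $A$, then changes $|F\setminus A|$ by at most $r+1$.

Suppose that $\E|F\setminus A|\ge\delta'n$ for a fixed $\delta'>\delta$. By McDiarmid's inequality, Lemma~\ref{lem:cut} applies with probability $1-o(1)$ as $n\to\infty$, uniformly over the codes. The left side of its inequality is always nonnegative, and the right side is at most $n$. Also $\E\beta(A,A)\le a^2Bn$. Taking expectations,
\begin{equation}\label{eq:avg}
1-\delta-\frac{M}{n\alpha}\ge a-a^2B-\frac{\E\beta(F,A)}{n}-o(1).
\end{equation}

Let $t_u$ be the number of nodes that $u$ helps, so that $\sum_ut_u\le rn$. Locality forces the load $X_u=\beta(\{u\},A)$ to vary from node to node. The next lemma biases $F$ toward lightly loaded nodes.

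\begin{lem}\label{lem:bias}
Let $s=\frac12\min\{\delta,1-\delta\}$. For every $0<a\le s/2$,
\[
G(r,B,\delta)\ge a-aB\Bigl(\delta+3a-\frac{s}{20\sqrt{1+ar}}\Bigr).
\]
\end{lem}
\begin{proof}
Put $b_u=\sum_v\beta_{uv}$ and $b=\sum_ub_u\le Bn$. We will find functions $\varphi_u$ of $A$, with values in $[-1,1]$, such that
\begin{equation}\label{eq:phi}
\sum_u\E\varphi_u=0,\qquad\sum_u\E[\varphi_uX_u]\le-\frac{ab}{20\sqrt{1+ar}} .
\end{equation}
Given $A$, put $u$ in $F$ with probability $\delta+2a+s\varphi_u\in[0,1]$. Then $\E|F\setminus A|\ge(\delta+a)n$ and
\[
\E\beta(F,A)\le ab\Bigl(\delta+2a-\frac{s}{20\sqrt{1+ar}}\Bigr).
\]
The bracket is positive, so we may replace $b$ by $Bn$, and \eqref{eq:avg} gives the lemma.

To obtain \eqref{eq:phi}, let $U=\{u:t_u\le4r\}$, and note that $|U|\ge3n/4$.

\smallskip\noindent\underline{Case {\it i)}: $\sum_{u\in U}b_u<b/2$.} Take $\varphi_u=\one\{u\in U\}-|U|/n$. Since $\E X_u=ab_u$, the second sum in \eqref{eq:phi} is at most $-ab/4$.

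\smallskip\noindent\underline{Case {\it ii)}: $\sum_{u\in U}b_u\ge b/2$.} Let $T_u\sim\mathrm{Bin}(t_u,a)$ be the number of nodes of $A$ that $u$ helps. Take $\varphi_u=\one\{T_u<at_u\}-\Pr(T_u<at_u)$. Nodes with $t_u=0$ contribute nothing. For the others, symmetry gives $\E[X_u\mid T_u]=b_uT_u/t_u$, so
\[
\E[\varphi_uX_u]=-\frac{b_u}{2t_u}\,\E|T_u-at_u|\le0 .
\]
The variance of $T_u$ is $\sigma^2=t_ua(1-a)$, and its fourth central moment is at most $\sigma^2+3\sigma^4$. H\"older's inequality gives $\E|T_u-at_u|\ge\sigma^2/\sqrt{1+3\sigma^2}$. Hence the nodes of $U$ contribute at most $-ab(1-a)/(4\sqrt{1+12ar})$. As $a\le1/8$, this implies \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
(a) Let $B=(1+\eta)/\delta\ge1$, $x=\max\{\eta,r^{-1/3}\}\le1$, and $\gamma=s^2/20000$. If $x^2>\gamma$, the claim follows from \eqref{eq:PDgap}. Otherwise take $a=\gamma/(x^2r)$. Then $a\le\gamma x$ and $ar\ge1$, so
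\[
\frac{s}{20\sqrt{1+ar}}\ge\frac{s}{20\sqrt{2ar}}=5x .
\]
Lemma~\ref{lem:bias} gives $G\ge-a\eta+aB(5x-3a)\ge ax=\gamma/(xr)$.

(b) Take any $a<1-\delta^{1/(r+1)}$, and let $F$ be the set of nodes outside $A$ that help no node of $A$. Then $\beta(F,A)=0$. By convexity, $\E|F|=\sum_u(1-a)^{t_u+1}\ge(1-a)^{r+1}n$, and $(1-a)^{r+1}>\delta$. So \eqref{eq:avg} gives $G\ge a-a^2B$. Now let $a$ increase to $1-\delta^{1/(r+1)}$.

(c) Lemma~\ref{lem:bias} gives $G\ge a(1-B\delta-3aB)$, which is positive for a small $a$ that does not depend on $r$.
\end{proof}

\begin{rem}\label{rem:groups}
Suppose that $B\ge1$ and that repair is confined to disjoint groups of size $o(n)$. For any subset $A$ of a group of $g$ nodes, the group has entropy at most $\alpha(g-|A|+\beta(A,A))$. A random $A$ with $a=1/(2B)$ bounds this by $g\alpha(1-1/(4B))$. Recovering the file from whole groups shows that such codes have gap at least $(1-\delta)/(4B)$, for every $r$. The codes of Theorem~\ref{th:achieve} therefore cannot have this structure once $r$ is large.
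\end{rem}

\section{Achievability of the Bound: LRCs from Cubical Complexes}\label{sec:achieve}

We first show that a repair pattern of small deficiency gives a code. We then describe a cubical complex, build a pattern on it, and compute the repair cost and the deficiency of that pattern.

The idea is as follows. Let $L$ be slightly larger than $1/\delta$. Each check will have $L$ owners on average, so only $n\alpha/L$ checks are needed. Sharing checks among owners in this way is familiar from layered codes \cite{layered} and optimal-access codes \cite{YB}. Each check is also supplied with $L$ symbols of its own, in blocks spread over about $D$ nodes. When a $\delta$ fraction of the nodes is erased, a typical check can be matched within this supply. This leaves a fraction of order $1/(\eta D)$ of the checks unmatched, while the locality is a higher power of $D$. We recover the missing powers by attaching reserves of symbols at several nearly independent places. Each reserve is shared by many checks of the same owner, so it costs little bandwidth.

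\subsection{Connecting repair patterns to codes}

The next lemma plays the role that random network coding plays in \cite{PD}.

\begin{lem}\label{lem:code}
Fix $r,B,\alpha,\delta,\Delta$. Suppose that for every length $n$ in an increasing sequence whose consecutive ratios tend to $1$, there is a repair pattern with $\alpha$ symbols per node, locality $r$ and bandwidth $B$, such that $\df(E)\le\Delta n\alpha$ whenever $|E|\ge\delta n$. Then for every $\xi>0$ and all large $n$, there is a binary linear help-by-transfer LRC with locality $r$, bandwidth $B$, $d-1\ge\delta n$, nodes of $\alpha\lceil4/\xi\rceil$ bits, and rate at least $1-\delta-\Delta-4\xi$. In particular, $G(r,B,\delta)\le\Delta$.
\end{lem}
\begin{proof}
Take $n$ in the sequence and an integer $t$ with $\delta n\le t\le n$. Let $q=2^{\lceil4/\xi\rceil}$ and $b=\lceil\xi n\alpha\rceil$, so that $q^{-b}\le16^{-n\alpha}$. Let $\kappa$ be the number of checks. Form a $\kappa\times n\alpha$ matrix ${\bf H}$ over $\F_q$, with independent uniform entries at the attachments and zeros elsewhere.

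A matching defines a square submatrix whose diagonal entries are independent and uniform. When a row and a column are appended to a matrix, the rank stays the same for at most one value of the new corner entry. Expose the off-diagonal entries first, and then the diagonal entries in order. This shows that the submatrix has corank at least $b$ with probability at most $2^{n\alpha}q^{-b}\le8^{-n\alpha}$.

Apply this to a maximum matching for each set $E$ of $t$ nodes. Apply it also to the block-diagonal matrix whose block for a node is the restriction of ${\bf H}$ to the checks and symbols of that node. Since $(2^n+1)8^{-n\alpha}<1$, we can fix ${\bf H}$ so that all these coranks are less than $b$.

For each such $E$, the vectors of $\ker{\bf H}$ supported on $E$ form a space of dimension at most
\[
g=t\alpha-\kappa+\lfloor\Delta n\alpha\rfloor+b .
\]
Append $g+b$ uniformly random rows to ${\bf H}$. Some nonzero vector in one of these spaces survives with probability at most $2^nq^{-b}<1$. So we can choose the rows to make the distance greater than $t$. Finally, append at most $b$ rows, each forcing one symbol to zero, so that every node's block acquires full column rank. Each node is now a linear function of the symbols it reads. The kernel has dimension at least
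\[
n\alpha-\kappa-(g+b)-b\ge(n-t)\alpha-\Delta n\alpha-3b .
\]
Writing the symbols in a basis of $\F_q$ over $\F_2$ gives a binary linear code.

For an arbitrary large length $n'$, take the largest $n\le n'$ in the sequence and $t=\lceil\delta n'\rceil$, and add $n'-n=o(n')$ nodes that store zeros.
\end{proof}

\subsection{The cubical complex}

Let $\mathcal T$ be a finite set of {\it directions}. A {\it corner} is an element of $\{0,1\}^{\mathcal T}$. For a corner $x$ and $I\subseteq\mathcal T$, the corner $x+I$ is obtained by flipping the directions in $I$. We write $|x-y|$ for Hamming distance.

We use a Ramanujan cubical complex, a notion due to Jordan and Livn\'e \cite{JL}. The following lemma is a form of their construction. Only its statement is used later.

\begin{lem}\label{lem:complex}
For every integer $D$ that is large enough in terms of $|\mathcal T|$, there are integers $D_e\in[D,2D]$, $e\in\mathcal T$, with the following property. For every prime $\ell>2D$ with $\ell\equiv1\pmod{12}$, there are a set $V$ of size $(\ell-1)/12$, a set $\Omega$ of cubes, and for each corner $x$ a bijection
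\[
\Omega\to V\times\prod_{e\in\mathcal T}[D_e],\qquad\omega\mapsto\bigl(v_x,(c_{x,e})_{e\in\mathcal T}\bigr),
\]
called the coordinates at $x$, such that:
\begin{enumerate}
\item[(P1)] If $x$ and $y$ differ only in directions of $J\subseteq\mathcal T$, then $(v_x,(c_{x,e})_{e\in J})$ and $(v_y,(c_{y,e})_{e\in J})$ determine each other.
\item[(P2)] For a uniformly random cube, any corners $x,y$, and any real function $f$ of $v_x$,
\[
\bigl\|\E[f\mid v_y]-\E f\bigr\|\le(2/\sqrt D)^{|x-y|}\,\|f\| .
\]
\end{enumerate}
\end{lem}

We will use the following consequence of (P1), which we call the {\it Markov property}. Let $J,J'$ be disjoint sets of directions and let $z$ be a corner. Given $v_z$, the families $(v_{z+I})_{I\subseteq J}$ and $(v_{z+I})_{I\subseteq J'}$ are independent, because they depend on disjoint sets of coordinates at $z$.

\begin{proof}
Choose distinct primes $p_e\in[D,2D-1]$ and put $D_e=p_e+1$. Let $V$ be the set of isomorphism classes of supersingular elliptic curves over $\overline{\F}_\ell$. There are $(\ell-1)/12$ of them, and each has automorphism group $\{\pm1\}$ \cite[III.10, V.4]{Sil}. Let $\Omega$ be the set of isomorphism classes of tuples $(X,(\Gamma_e)_{e\in\mathcal T})$, where $X$ is such a curve and $\Gamma_e$ is one of its $p_e+1$ subgroups of order $p_e$. Numbering these subgroups gives the coordinates at the corner $0$.

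Let $\iota_e:\Omega\to\Omega$ replace $X$ by $X/\Gamma_e$, replace $\Gamma_e$ by $X[p_e]/\Gamma_e$, and replace the other subgroups by their images. The maps $\iota_e$ are commuting involutions, the Atkin--Lehner involutions. Define the coordinates of $\omega$ at $0+I$ to be the coordinates of $(\prod_{e\in I}\iota_e)\omega$ at $0$. For $e\in J$, the involution $\iota_e$ also acts on the shorter tuples $(X,(\Gamma_{e'})_{e'\in J})$. This gives (P1).

Given $v_{x+e}$, the curve $v_x$ is a uniformly random neighbor of it in the supersingular $p_e$-isogeny graph. By Pizer's theorem \cite{Piz} (see also \cite[Theorem 1.4 and Corollary 1.8]{CL}), the adjacency matrix of this $(p_e+1)$-regular graph is symmetric and has norm at most $2\sqrt{p_e}$ on functions of mean zero. This gives (P2) for $|x-y|=1$. The Markov property lets us iterate along a shortest path from $x$ to $y$.
\end{proof}

\subsection{The repair pattern}\label{sec:pattern}

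Fix $\delta$ and $0<\eta\le1$. Choose a rational $L$ with $(1+\eta/3)/\delta\le L\le(1+\eta/2)/\delta$, and set
\[
m=\lfloor L\rfloor\ge1,\qquad N=m+2,\qquad k=2^{N-2}-1\ge1 .
\]
These integers are bounded in terms of $\delta$. In the rest of this section, implied constants depend only on $\delta$. With $C_0=C_0(\delta)\ge12$ sufficiently large, let
\[
K=\lceil C_0/\eta\rceil,\qquad\Lambda=\lceil4^{k+2}/\delta\rceil K^{k-1},\qquad D\ge K^{2k+2}.
\]

\paragraph{Roles and nodes.}
The directions are the $2k+1$ ways to split $[N]$ into two nonempty parts. We view a corner as a choice of one part from each split. The {\it role} $u\in[N]$ is the corner that always chooses the part containing $u$. Any two roles differ in $2^{N-2}=k+1$ directions. Equidistant corners of a Ramanujan cubical complex were used for a different purpose in \cite{HLMRZ}.

Apply Lemma~\ref{lem:complex} with $\ell$ large, and let $V$ be the set of nodes, so that $n=(\ell-1)/12$. The node at the corner $x$ of a cube $\omega$ is $\nu_x(\omega)=\pi_x(v_x(\omega))$. Here the $\pi_x$ are permutations of $V$, chosen so that the $N$ roles of every cube are filled by distinct nodes. Such permutations exist. Choose them for one role at a time. By (P1), each argument and each value lies in at most $N(2D)^{k+1}$ forbidden pairs, so Hall's theorem applies for large $n$. For corners that are not roles, take the identity.

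\paragraph{Types.}
A {\it type} is a pair $\tau=(W,u)$ with $W\subset[N]$, $|W|\in\{m,m+1\}$, and $u\in[N]\setminus W$. Choose integer weights $h_\tau\ge0$ that depend only on $|W|$, with sum $h>0$, such that
\begin{equation}\label{eq:weights}
\sum_{\tau=(W,u)}|W|\,h_\tau=Lh .
\end{equation}
This is possible because $m\le L<m+1$. We scale the weights, independently of $n$, so that all sizes below are integers.

Each type $(W,u)$ has a chain of corners $z_0,\dots,z_k$. To define it, name each split by its part $I$ that does not contain $u$. Let $e_0$ be the split named $W$, and let $J=\mathcal T\setminus\{e_0\}$. The map $I\mapsto I\mathbin{\triangle}W$ divides $J$ into $k$ pairs $J_1,\dots,J_k$. Put
\[
z_0=u+e_0,\qquad z_i=z_{i-1}+J_i\quad(1\le i\le k).
\]
A role $w\in W$ differs from $u$ in the direction $e_0$ and in exactly one direction of each pair. Hence
\begin{equation}\label{eq:mid}
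\text{every $w\in W$ differs from every $z_i$ in exactly $k$ directions, all of them in $J$.}
\end{equation}
The objects $e_0$, $J$, $J_i$ and $z_i$ depend on the type.

\paragraph{Symbols and checks.}
For every cube $\omega$ and type $\tau=(W,u)$, the node $\nu_u(\omega)$ stores a {\it packet} $P(\omega,\tau)$ of $Lh_\tau$ symbols. A $1/K$ fraction of each packet is declared {\it spare}. Every node fills each role in $\prod_eD_e$ cubes, so it stores
\[
\alpha=Lh\prod_eD_e
\]
symbols, of which $\alpha/K$ are spare.

A {\it cell} of type $\tau=(W,u)$ is a set of $D_{e_0}$ cubes with a common value of $(v_{z_0},(c_{z_0,e})_{e\in J})$. By (P1), any $z_i$ in place of $z_0$ defines the same cells. So the coordinates at $z_i$ identify the cells of type $\tau$ with $V\times\prod_{e\in J}[D_e]$. By \eqref{eq:mid}, the nodes $\nu_w$, $w\in W$, are constant on a cell. The cell carries $S_\tau=h_\tau D_{e_0}$ checks, each owned by these $|W|$ nodes. By \eqref{eq:weights}, every node owns $\alpha$ checks, and there are $n\alpha/L$ checks in total.

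\paragraph{Reserves.}
Fix a type $\tau$ and $1\le i\le k$. An {\it $i$-box} is a set of $K^{2k}$ cells of type $\tau$ that has the form
\[
\{v\}\times\prod_{e\in J}Q_e,\qquad Q_e\subseteq[D_e],\quad|Q_e|=K,
\]
in the coordinates at $z_i$. Every cell lies in $n_\tau=\prod_{e\in J}\binom{D_e-1}{K-1}$ such boxes. For each $i$-box and each of the $D_{e_0}$ values of $c_{z_i,e_0}$, the pair $(v,c_{z_i,e_0})$ determines a node $\nu_{z_i+e_0}$. At that node we select a {\it reserve} for the box, consisting of
\[
\sigma_\tau=\frac{\Lambda S_\tau}{n_\tau D_{e_0}}
\]
spare symbols. The reserves for a given $(\tau,i)$ have total size $\Lambda K^{-2k}$ times the number of checks of type $\tau$. They are spread evenly over the nodes, since $\nu_{z_i+e_0}$ is uniform. Each node therefore supplies at most $k\Lambda K^{-2k}\alpha=O(\alpha/K^2)$ symbols, which is at most $\alpha/K$ for large $C_0$. So we can choose all reserves to be pairwise disjoint.

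\paragraph{Attachments.}
Every check in a cell of type $\tau=(W,u)$ is attached to all symbols of:
\begin{enumerate}
\item[(A1)] the packets $P(\omega,\tau)$, for $\omega$ in the cell;
\item[(A2)] the packets $P(\omega,(W',w))$, for $\omega$ in the cell and all types $(W',w)$ with $w\in W\subseteq W'\cup\{w\}$;
\item[(A3)] the reserves of all $i$-boxes that contain the cell, for $1\le i\le k$.
\end{enumerate}

\subsection{Establishing the locality and the bandwidth}

\begin{lem}\label{lem:cost}
This is a repair pattern with locality $N2^{3k+2}D^{k+1}$ and bandwidth $(1+\eta)/\delta$.
\end{lem}
\begin{proof}
{\it Matching.} Assign each cube of a cell of type $\tau$ an equal fractional share of the cell's checks, of total size $h_\tau$. Fix a cube $\omega$ and a role $w$. We match the shares of the types $(W,u)$ with $w\in W$ to the packets $P(\omega,(W',w))$. By symmetry and \eqref{eq:weights}, both sides have total size $Lh/N$.

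Under the permutations of $[N]$ that fix $w$, each side has two orbits, given by $|W|$ and $|W'|$ respectively. Since $|W|\le|W'|+1$ for all these sizes, (A2) joins each orbit of shares to each orbit of packets by a nonempty biregular graph. Couple the total sizes of the orbits in any way, and spread each amount evenly over the edges of the corresponding graph. This is a fractional perfect matching. Summing over all $(\omega,w)$ with a given node $\nu_w(\omega)$ matches the checks of that node perfectly to its symbols.

{\it Locality.} By \eqref{eq:mid}, every helper of a node has the form $\nu_y(\omega)$, where the node is $\nu_w(\omega)$ for some role $w$, and $|y-w|=k+1$. Indeed, $y$ is another role in (A1) and (A2), and $y=z_i+e_0$ in (A3). There are at most $N2^{2k+1}$ choices of $(w,y)$. By (P1), each gives at most $(2D)^{k+1}$ helpers.

{\it Bandwidth.} Through (A1), a node reads $L$ symbols for each check that it owns, so at most $L\alpha$ in total. Rule (A2) adds nothing. To see this, consider an owner in role $w'\in W$ and a packet $P(\omega,(W',w))$ attached by (A2). If $w'=w$, the owner stores this packet. Otherwise $w'\in W'$, and the owner already reads the packet through (A1), for the cell of type $(W',w)$ that contains $\omega$.

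For (A3), the reserves attached to a cell have total size $k\Lambda S_\tau$. Summed over the cells that a node owns, this is $k\Lambda\alpha$. By \eqref{eq:mid} and (P1), each owner $\nu_w$ does not depend on $k$ of the $2k$ coordinates $c_{z_i,e}$, $e\in J$. So a node that owns one cell of a box owns at least $K^k$ of them, and each reserve that it reads was counted at least $K^k$ times. The node thus reads at most $k\Lambda K^{-k}\alpha=O(\alpha/K)$ reserve symbols. For large $C_0$ this is at most $\eta\alpha/2$, and $L+\eta/2\le(1+\eta)/\delta$.
\end{proof}

\subsection{Computing the deficiency and concluding the proof}

\begin{lem}\label{lem:def}
For every set $E$ of at least $\delta n$ nodes, $\df(E)=O\bigl(n\alpha/(\eta D^{k+1})\bigr)$.
\end{lem}
\begin{proof}
Fix a type $\tau$ with $h_\tau>0$. We fractionally match its checks to symbols stored in $E$. We use only the non-spare symbols of the packets $P(\cdot,\tau)$ and the reserves of type $\tau$, so different types use disjoint symbols. It therefore suffices to leave an $O(1/(\eta D^{k+1}))$ fraction of the checks of type $\tau$ unmatched. We regard functions on cells as functions of a uniformly random cube.

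For $0\le i\le k$, let $s_i=\Pr(\nu_{z_i+e_0}\in E\mid v_{z_i})$. Its mean is $\bar s=|E|/n\ge\delta$, and (P2) gives
\begin{equation}\label{eq:var}
\|s_i-\bar s\|^2\le4/D .
\end{equation}

\noindent\underline{Step 1: Matching to the packets.}
Let $\delta_0=1/(L(1-1/K))$. Since $K\ge12/\eta$, we have $2\delta/3\le\delta_0\le\delta(1-\eta/6)$. The packets attached to a cell by (A1) contain $(s_0/\delta_0)S_\tau$ non-spare symbols stored in $E$. These packets are disjoint for different cells. Matching to them leaves a fraction
\[
\rho=(1-s_0/\delta_0)^+
\]
of the checks of the cell. The function $\rho$ depends only on $v_{z_0}$. It is at most $|s_0-\bar s|/\delta_0$, and it vanishes unless $|s_0-\bar s|\ge\delta\eta/6$. By \eqref{eq:var},
\begin{equation}\label{eq:rho}
\|\rho\|^2=O(1/D),\qquad\E\rho=O(1/(\eta D)).
\end{equation}

\noindent\underline{Step 2: Choosing a corner of the chain.}
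For $1\le i\le k$, let $Z_i=\one\{s_i<\delta/2\}$, a function of $v_{z_i}$. By \eqref{eq:var}, $\|Z_i\|^2=\E Z_i=O(1/D)$. Write
\[
\rho=\sum_{i=1}^kf_i+\rho Z_1\cdots Z_k,\qquad f_i=\rho\,(1-Z_i)\,Z_{i+1}\cdots Z_k .
\]
We will match the part $f_i$ to reserves of $i$-boxes. We give up the last term, and bound it by the usual expander walk argument \cite{AKS}.

Let $g_0=\rho$ and $g_i=\E[\rho Z_1\cdots Z_i\mid v_{z_i}]$. The Markov property gives $g_i=Z_i\,\E[g_{i-1}\mid v_{z_i}]$. Since $|z_i-z_{i-1}|=2$, (P2) and the Cauchy--Schwarz inequality give
\[
\|g_i\|\le\|Z_i\|\,\E g_{i-1}+\frac4D\|g_{i-1}\|,\qquad\E g_i\le\|Z_i\|\,\|g_i\| .
\]
By induction from \eqref{eq:rho}, $\|g_i\|=O(\eta^{-1}D^{-i-1/2})$ and $\E g_i=O(\eta^{-1}D^{-i-1})$. So the term given up has mean $\E g_k=O(1/(\eta D^{k+1}))$.

\smallskip\noindent\underline{Step 3: Matching to the reserves.}
Fix $1\le i\le k$. For $I\subseteq J$, let $\Av_I$ denote averaging over the coordinates $c_{z_i,e}$, $e\in I$, and put $\theta_I=K^{k-1-|I|}$. Call a cell {\it crowded} if $\Av_If_i>\theta_I$ at that cell for some $I\subseteq J$.

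Take a cell that is not crowded, and a uniformly random $i$-box containing it. A cell with the same $v_{z_i}$ that differs from it exactly in the coordinates $I$ lies in the box with probability $\prod_{e\in I}\frac{K-1}{D_e-1}\le\prod_{e\in I}\frac{K}{D_e}$. Hence the expected sum of $f_i$ over the box is at most
\[
\sum_{I\subseteq J}K^{|I|}\Av_If_i\le4^kK^{k-1}.
\]
Call a box {\it light} if the sum of $f_i$ over it is at most $2\cdot4^kK^{k-1}$. By Markov's inequality, at least $n_\tau/2$ of the boxes containing our cell are light.

If $f_i>0$ at this cell, then $s_i\ge\delta/2$, so each of these boxes has at least $\delta D_{e_0}/2$ reserves stored in $E$. Spread the $f_iS_\tau$ remaining checks of the cell evenly over all those reserves. Each receives at most
\[
\frac{4f_iS_\tau}{\delta n_\tau D_{e_0}}=\frac{4f_i\,\sigma_\tau}{\delta\Lambda}.
\]
Do this for every cell that is not crowded. A reserve of a light box receives at most $8\cdot4^kK^{k-1}\sigma_\tau/(\delta\Lambda)\le\sigma_\tau$ in total, and other reserves receive nothing. So this is a valid fractional matching.

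\smallskip\noindent\underline{Step 4: The crowded cells.}
It remains to bound, for each $I\subseteq J$,
\[
\varepsilon_I=\E\bigl[f_i\,\one\{\Av_If_i>\theta_I\}\bigr]=\E\bigl[(\Av_If_i)^*\bigr],\qquad\text{where }\varphi^*=\varphi\,\one\{\varphi>\theta_I\}.
\]
The equality holds because $\Av_I$ is a conditional expectation. If $|I|<k$, then $\theta_I\ge1$ and $\varepsilon_I=0$. So assume $|I|\ge k$. For a function $\varphi\ge0$ with $\E\varphi\le\theta_I/2$, we have
\begin{equation}\label{eq:trunc}
\|\varphi^*\|\le2\|\varphi-\E\varphi\|,\qquad\E\varphi^*\le\|\varphi^*\|^2/\theta_I .
\end{equation}
Since $\theta_I\ge K^{-k-1}$, $1/\eta\le K$ and $D\ge K^{2k+2}$, both $\E\rho$ and $\E Z_k$ are at most $\theta_I/2$ when $C_0$ is large.

Split $I$ into $I'=I\cap(J_1\cup\dots\cup J_i)$ and $I''=I\setminus I'$. Put
\[
x=z_0+I',\qquad y=z_k+I'',\qquad\varphi=\Av_{I'}\rho,\qquad\psi=\Av_{I''}Z_k .
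\]
The corner $x$ differs from $z_i$ only outside $I'$. By (P1), applied to $\mathcal T\setminus I'$, the operator $\Av_{I'}$ is therefore also the average over the coordinates $c_{x,e}$, $e\in I'$. Moreover, $\rho$ depends only on these coordinates and on $v_x$. Hence $\varphi=\E[\rho\mid v_x]$. In the same way, $\psi=\E[Z_k\mid v_y]$. Now (P2) and \eqref{eq:trunc} give
\begin{equation}\label{eq:norms}
\|\varphi^*\|^2=O(D^{-|I'|-1}),\qquad\|\psi^*\|^2=O(D^{-|I''|-1}).
\end{equation}

If $i=k$, then $I=I'$ and $f_k\le\rho$. Using $K\le D$,
\[
\varepsilon_I\le\E\varphi^*=O\bigl(K^{|I|-k+1}D^{-|I|-1}\bigr)=O(KD^{-k-1}).
\]

If $i<k$, then $f_i\le\rho Z_k$. Given $v_{z_i}$, the factors $\rho$ and $Z_k$ depend on disjoint sets of coordinates at $z_i$, so $\Av_If_i\le\varphi\psi$. As $\varphi,\psi\le1$, we have $(\varphi\psi)^*\le\varphi^*\psi^*$. Also $|x-y|=2k-|I|$. By (P2), \eqref{eq:trunc} and \eqref{eq:norms},
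\begin{align*}
\varepsilon_I\le\E[\varphi^*\psi^*]&\le\E\varphi^*\,\E\psi^*+(2/\sqrt D)^{2k-|I|}\|\varphi^*\|\,\|\psi^*\|\\
&=O\bigl(K^{2k+2}D^{-|I|-2}\bigr)+O(D^{-k-1})=O(D^{-k-1}).
\end{align*}
There are $O(1)$ pairs $(i,I)$, and $K=O(1/\eta)$. Together with Step 2, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:achieve}]
Let $D$ be the largest integer with $N2^{3k+2}D^{k+1}\le r$. If $C$ is large enough in terms of $\delta$, then $r\ge(2/\eta)^C$ ensures that $D\ge K^{2k+2}$ and that Lemma~\ref{lem:complex} applies. Also $D^{k+1}=\Omega(r)$. By Lemmas~\ref{lem:cost} and~\ref{lem:def}, our patterns have locality $r$, bandwidth $(1+\eta)/\delta$, and deficiency $O(n\alpha/(\eta r))$. The value of $\alpha$ does not depend on $n$. By the prime number theorem in arithmetic progressions, the lengths $(\ell-1)/12$ have consecutive ratios tending to $1$. Apply Lemma~\ref{lem:code} with $\xi=1/r$.
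\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The lower bounds are \eqref{eq:PDgap} and Theorem~\ref{th:converse}(a),(c). The upper bound for $B>1/\delta$ follows from Theorem~\ref{th:achieve}, since $G$ is nonincreasing in $B$. For $B=1/\delta$, take a small $\eta>0$ and apply Theorem~\ref{th:achieve} with $\delta'=(1+\eta)\delta<1$ in place of $\delta$. The codes have bandwidth $1/\delta$ and show that $\limsup_rG(r,1/\delta,\delta)\le\eta\delta$. Let $\eta\to0$.
\end{proof}

\section{Larger Bandwidth: The Exact Constant}\label{sec:constant}

In this section we prove Theorem~\ref{th:constant}. Put $\lambda_0=\ln(1/\delta)$. In Theorem~\ref{th:converse}(b) we have $a=(1+o(1))\lambda_0/r$, and $aB=o(1)$ when $B=o(r)$. This gives the lower bound. For the upper bound it suffices to treat $B=B_0(\delta)$, where a simple random pattern is enough.

\subsection{Code construction}

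Let $m=\lceil(4+2\lambda_0)/\delta\rceil$, let $r$ be large in terms of $\delta$, and put $\alpha=r-m$. Let $n$ be a large multiple of $m+1$, and divide the nodes into groups of size $m+1$. Each group has $\alpha$ checks. They are owned by all members of the group, and attached to all symbols of these members.

In addition, each group makes $\alpha$ independent, uniformly random {\it picks} among all $n$ nodes. A pick claims $m$ symbols of the picked node and attaches them to all checks of the group. Different picks claim disjoint symbols. A node honors at most $\lfloor\alpha/m\rfloor$ picks, and any further picks of that node are {\it dropped}.

\subsection{Repairing lost nodes}

The checks of a node are all attached to all of its symbols, so this is a repair pattern. A node reads the other $m$ members of its group, and $m$ symbols for each of at most $\alpha$ picks. The locality is $m+\alpha=r$, and the bandwidth is $2m=B_0(\delta)$.

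\subsection{Distance and code rate}

Let $\lambda_1=3+3\lambda_0$. Call a group {\it starved} by a set $E$ if fewer than $\alpha/m$ of its picks, dropped or not, land in $E$.

\begin{lem}\label{lem:random}
With positive probability, all of the following hold.
\begin{enumerate}
\item[(i)] At most $n/\alpha$ picks are dropped.
\item[(ii)] Every set of $\lceil\delta n\rceil$ nodes starves fewer than $\lambda_1n/\alpha$ groups.
\item[(iii)] For every set of $\lambda n/\alpha$ groups with $\lambda\le\lambda_1$, at most $(e^{-\lambda}+\alpha^{-1/3})n$ nodes are picked by none of them.
\end{enumerate}
\end{lem}
\begin{proof}
The number of picks of a node is binomial with mean $\alpha/(m+1)$. By the Chernoff bound, its expected excess over $\lfloor\alpha/m\rfloor$ is $e^{-\Omega(\alpha)}$. By Markov's inequality, (i) fails with probability less than $1/2$.

There are $\exp(O(n\ln\alpha/\alpha))$ sets of at most $\lceil\lambda_1n/\alpha\rceil$ groups, and at most $\exp((1+\lambda_0)(\delta n+1))$ sets $E$ of $\lceil\delta n\rceil$ nodes. Since $\alpha/m\le\delta\alpha/4$, the Chernoff bound shows that a given $E$ starves a given group with probability at most $\exp(-\delta\alpha(3-\ln4)/4)\le\exp(-0.4\,\delta\alpha)$. These events are independent for different groups. So (ii) fails with probability at most
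\[
\exp\bigl((1+\lambda_0)(\delta n+1)-1.2(1+\lambda_0)\delta n+O(n\ln\alpha/\alpha)\bigr),
\]
which tends to zero as $n\to\infty$.

For a fixed set in (iii), the number of nodes not picked has mean at most $e^{-\lambda}n$. It changes by at most one when one of the $\lambda n$ picks changes. By McDiarmid's inequality and a union bound, (iii) fails with probability at most $2\exp(-2\alpha^{-2/3}n/\lambda_1+O(n\ln\alpha/\alpha))$, which also tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:constant}]
Fix picks as in Lemma~\ref{lem:random}, and a set $E$ of $\lceil\delta n\rceil$ nodes. Suppose that $E$ starves $\lambda n/\alpha$ groups, so that $\lambda<\lambda_1$, and that $\mu n$ picks of these groups land in $E$. Match the checks of each group to the symbols that it has claimed in $E$. Each dropped pick costs at most $m$ checks, so
\[
\df(E)\le(\lambda-m\mu)n+mn/\alpha .
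\]
If $\lambda\le\lambda_0$, then $\lambda-m\mu\le\lambda_0$. Otherwise put $y=\lambda-\lambda_0$, so that $1+y\le4+2\lambda_0\le m\delta$. By (iii),
\[
m\mu+m\alpha^{-1/3}\ge m(\delta-e^{-\lambda})=m\delta(1-e^{-y})\ge\frac{m\delta\,y}{1+y}\ge y .
\]
In both cases $\df(E)\le(\lambda_0+2m\alpha^{-1/3})n$. Enlarging $E$ cannot increase the deficiency. Lemma~\ref{lem:code} now gives
\[
G(r,B_0(\delta),\delta)\le\frac{\lambda_0+2m\alpha^{-1/3}}{\alpha}=(1+o(1))\frac{\lambda_0}{r},
\]
which matches the lower bound.
\end{proof}

\section{Conclusions}

We studied locality, repair bandwidth and disk-I/O together, for long codes of fixed relative distance under exact repair of one node. At $1+\eta$ times the cut-set bandwidth, with $0<\eta\le1$ and locality $r\ge(2/\eta)^{C(\delta)}$, the optimal gap to the Singleton rate is $\Theta_\delta(1/(\eta r))$. For bandwidth between $B_0(\delta)$ and $o(r)$, it is asymptotic to $\ln(1/\delta)/r$. The lower bounds hold for all codes, and the upper bounds are met by binary linear help-by-transfer codes.

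Several questions remain open. We do not know the order of the gap at $B=1/\delta$, nor its leading constant for $1/\delta<B<B_0(\delta)$. The constant $C(\delta)$ in our proof is very large, and the coefficients of our codes are random. Explicit codes that follow this trade-off at practical lengths would be of interest.

\end{document}
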